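# Order- and Duplicate-Insensitive Sampling for Kernel Matrix Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel methods scale to large datasets by replacing the data with a small weighted dictionary. The DISQUEAK algorithm of Calandriello, Lazaric and Valko builds an $\varepsilon$-accurate dictionary of $\widetilde O(d/\varepsilon^2)$ points, where $d$ is the effective dimension, by repeatedly merging dictionaries. However, the merged datasets must be disjoint, and the result depends on the order of the merges. We ask what it costs for merging to behave exactly like set union, that is, to be associative, commutative and idempotent. The answer is $\widetilde\Theta(d^2+d/\varepsilon^2)$ points. We give a selection rule of this size for every kernel. We then prove that the quadratic term is unavoidable for arbitrary randomized sketches, even those that only estimate a single squared loss within a factor $d$. Finally, we show that $\widetilde O(d/\varepsilon^2)$ points suffice if only the final dictionary has to be independent of the merge order, with high probability. Exact merging therefore costs a factor of $d$, up to logarithms.

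## 1 Introduction

The kernel matrix of $n$ points is too large to store when $n$ is large, and the points themselves are often spread over many machines. Nyström methods work instead with a weighted subset of the points. Alaoui and Mahoney [3] showed that sampling by ridge leverage scores (RLS) gives an accurate subset whose size is nearly linear in the effective dimension $d$, and Musco and Musco [18] computed such a sample in several passes. Calandriello, Lazaric and Valko [5] introduced DISQUEAK, which reads each point once and combines the dictionaries of separate shards along a merge tree.

The merge of DISQUEAK lacks the algebraic properties of a union. A point held by two shards is counted twice, the analysis needs the tree to be fixed in advance, and two trees generally give two different dictionaries. For simpler statistics, such as the number of distinct elements, standard sketches have none of these limitations. Their state depends only on the *set* of points seen. Such sketches are called order- and duplicate-insensitive [19] or union-composable [7], and they let replicas reach the same state however messages are routed or repeated [22]. Esfandiari et al. [10] gave row samples that tolerate duplicates, but their sketch is built for a prescribed merge depth and grows with that depth.

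In this paper we determine, up to logarithmic factors, how large a kernel dictionary must be if it is to merge exactly.

First, we give an exactly mergeable selection rule that stores only $O(d^2\log d)$ points beyond an RLS sample of the usual order of size (Thm. 1). It needs neither knowledge of $d$ nor a bound on the dimension of the feature space.

Second, and this is our main result, we prove that about $d^2$ points are necessary (Thm. 2). The bound holds in bits for every exactly mergeable sketch, with unlimited computation and shared randomness. The hard datasets are samples from a noisy linear model, possibly with one outlier.

Third, we show that duplicates and arbitrary schedules do not by themselves cause this cost. With $\widetilde O(d/\varepsilon^2)$ stored points, all merge schedules on a given dataset return the same accurate dictionary with high probability, including schedules chosen with knowledge of the random seed (Thm. 3).

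## 2 Background

**Notation.** We write $A\preceq B$ for the positive semi-definite (PSD) order. The notation $\widetilde O,\widetilde\Theta$ hides polylogarithmic factors. We have not optimized constants or powers of logarithms.

**Kernel.** Let $\mathcal K(x,y)=\langle\phi_x,\phi_y\rangle$ be a kernel on a finite domain $\mathcal X$, and let $\gamma>0$ be the regularization. We assume $\mathcal K(x,x)\le\kappa\gamma$ for some $\kappa\ge1$ and ignore points with $\phi_x=0$. A dataset is a set $\mathcal D\subseteq\mathcal X$ of at most $n$ points, where $n\ge3$. Put
$$M=\sum_{x\in\mathcal D}\phi_x\phi_x^\top,\qquad \Sigma=M+\gamma I,\qquad \tau_x=\phi_x^\top\Sigma^{-1}\phi_x .$$
The numbers $\tau_x\le1$ are the RLS, and their sum is the effective dimension $d_{\rm eff}(\gamma)$. In the upper bounds, $d=\max\{2,d_{\rm eff}(\gamma)\}$.

**Definition 1.** A dictionary, given by weights $w_x\ge0$ on $\mathcal D$, is *$\varepsilon$-accurate* if
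$$(1-\varepsilon)\Sigma\preceq\gamma I+\sum_xw_x\phi_x\phi_x^\top\preceq(1+\varepsilon)\Sigma .$$

This is equivalent to the definition in [5], by Lemma 6 there.

**Exact merging.** All machines share a random seed, and datasets are fixed independently of it.

**Definition 2.** A *union sketch* is a map $F$ from subsets of $\mathcal X$ to states, with an operation $\vee$ on states, both depending on the seed, such that
$$F(A\cup B)=F(A)\vee F(B)\quad\text{for all }A,B\subseteq\mathcal X\text{ and all seeds}.$$
It is a *selection rule* if $F(A)\subseteq A$ and $S\vee S'=F(S\cup S')$. The size of a state is its number of points for a selection rule, and otherwise its length in bits under a prefix-free code. The sketch has *size at most $s$* if the expected size of $F(A)$ is at most $s$ for every fixed $A$.

Selection rules are the path-independent choice functions of Plott [20].

**Tickets.** The seed gives each point $x$ a sequence of *tickets* $(x,j)$, $j=0,1,\dots$. They carry independent labels $\Gamma_{x,j}$, uniform on $(j,j+1]$. We treat the labels as ideal hash values and use exact arithmetic. Write
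$$u_x=\Gamma_{x,0},\qquad N_x(\theta)=\#\{j:\Gamma_{x,j}\le\theta\},\qquad T_\theta=\{x\in\mathcal D:u_x\le\theta\tau_x\}.$$
Then $\mathbb EN_x(\theta)=\theta$, and $T_\theta$ is an exact RLS sample with oversampling factor $\theta$.

**Parameters.** For $\varepsilon,\delta\in(0,1)$, let
$$\eta=\frac\varepsilon2,\quad h_0=\Big\lceil\frac1\eta\ln\frac{n\kappa}\eta\Big\rceil,\quad \iota=\ln\frac{20nh_0}\delta,\quad q_0=\frac{66\iota}{\eta^2},\quad q=\lceil e^9q_0\rceil,\quad k=2q .$$

## 3 Exactly Mergeable RLS Sampling

A point has a large RLS when it accounts for a large share of $f^\top\Sigma f$ in some direction $f$. For one fixed $f$, priority sampling [9] finds such points and merges exactly. We run a version of it in all directions at once, with the same tickets.

> **Algorithm 1: SELECT$(A)$**
>
> 1. For every $f\ne0$, give ticket $(x,j)$ the *value* $\langle f,\phi_x\rangle^2/\Gamma_{x,j}$. Call the ticket *eligible* if its value is at least $\gamma\|f\|^2/k$.
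> 2. The $k$ eligible tickets of $A$ with the highest values *win* in direction $f$. If there are fewer than $k$, all of them win. Ties are broken by a fixed order.
> 3. Return the points that own a winning ticket in some direction.

Evaluating SELECT directly takes time exponential in $k$, so we also use a variant. FAST-SELECT hashes the tickets into $2k$ buckets, independently $J=\lceil2\iota\rceil$ times. In each bucket and direction, only the best eligible ticket wins.

Within a bucket, only the first ticket of each point can win. To test such a ticket, normalize $f$ so that $\langle f,\phi_x\rangle=\sqrt{\Gamma_{x,j}}$. Winning then amounts to linear inequalities in $f$ together with $\gamma\|f\|^2\le k$, and $f$ can be taken in the span of the features of $A$. Thus FAST-SELECT solves $2kJ|A|$ convex quadratic feasibility problems in $|A|$ variables.

**Lemma 1.** *SELECT and FAST-SELECT are selection rules.*

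There are infinitely many directions, but they share few winners.

**Lemma 2.** *Fix $\mathcal D$. With probability at least $1-\delta/5$, the selected set $S$ satisfies $T_q\subseteq S\subseteq T_Q$. Here $Q=O(d\log d+q)$ for SELECT and $Q=O(q(d\log d+\iota))$ for FAST-SELECT.*

The state holds no weights. We recover them by lowering the regularization gradually, as in [13, 21]. Since every step reuses the same tickets, we average over oversampling factors to keep errors from accumulating. Define
$$W_x(a,b)=\frac18\int_a^bN_x(\theta)\,\frac{d\theta}{\theta^2},\qquad \gamma_h=e^{h\eta}\gamma .$$

> **Subroutine 1: DECODE$(S)$**
>
> 1. Set $\widehat\Sigma_{h_0}=\gamma_{h_0}I$.
> 2. For $h=h_0-1,\dots,0$, compute $p_x=q_0\,\phi_x^\top\widehat\Sigma_{h+1}^{-1}\phi_x$ and $w_x=W_x(p_x,e^8p_x)$ for all $x\in S$. Then set $\widehat\Sigma_h=\gamma_hI+\sum_{x\in S}w_x\phi_x\phi_x^\top$.
> 3. Return the last weights.

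By the Woodbury identity, DECODE needs only the kernel matrix of $S$.

**Lemma 3.** *Fix $\mathcal D$. With probability at least $1-\delta/5$, DECODE$(S)$ is the same dictionary for all $S$ with $T_q\subseteq S\subseteq\mathcal D$, and this dictionary is $\varepsilon$-accurate and supported on $T_q$.*

**Theorem 1.** *SELECT merges exactly. For every fixed dataset, with probability at least $1-\delta$, it stores*
$$O\big(d^2\log d+d\,\iota/\varepsilon^2\big)$$
*points, from which DECODE returns an $\varepsilon$-accurate dictionary of $O(d\,\iota/\varepsilon^2)$ points. The same holds for FAST-SELECT with $\widetilde O(d^2/\varepsilon^2)$ stored points.*

*Proof.* Combine Lemmas 1–3 with $|T_Q|\le2Qd$ and $|T_q|\le2qd$. By the Chernoff bound, these two inequalities fail with total probability at most $\delta/10$. ∎

No analysis of the merge process is needed, because the state after any sequence of merges is the rule applied to the union of the inputs.

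## 4 The Cost of Exact Merging

We now show that the term $d^2$ cannot be removed, even under a much weaker accuracy requirement. Call a union sketch *$d$-coarse* if, for each fixed dataset and each fixed $f$, its state and the seed yield an estimate of $f^\top\Sigma f$ that is correct within a factor $d$ with probability at least $3/4$.

**Theorem 2.** *There are constants $c>0$ and $d_0$ with the following property. Let $d\ge d_0$ and $L$ be integers with $20\le L\le d^{1/10}/\ln d$, and let $\gamma>0$. There is a kernel of rank at most $d+1$ on at most $d^{13L}$ points, with $\mathcal K(x,x)\le\gamma$, for which every $d$-coarse union sketch has size at least*
$$c\,\frac{d^{\,2-12/L}}{(L\ln d)^7}.$$

Every dataset in this domain has effective dimension at most $d+1$. For each fixed $\alpha>0$, domains of polynomial size therefore force size $d^{2-\alpha}$. Taking $L=\lceil\ln d\rceil$ gives $d^2/\operatorname{polylog}d$ on $d^{O(\log d)}$ points. The term $d/\varepsilon^2$ is also necessary, by a standard reduction recalled in App. D.4. Using Thm. 1 with $\delta=1/(4n)$ for the upper bound, we obtain the following.

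**Corollary 1.** *For kernels on $n$ points with effective dimension at most $d$, the optimal worst-case size of a union sketch that is $\varepsilon$-accurate with probability $3/4$, where $\varepsilon\le1/2$, is $\widetilde\Theta(d^2+d/\varepsilon^2)$. The lower bound is attained with $\log n=O(\log^2d+\log(1/\varepsilon))$.*

**Proof sketch of Thm. 2.** Give the sketch a large sample from a linear model with coefficient vector $y$. Let $\rho(t)$ be the probability that one more point, with residual of order $t$, changes the state. If the sketch is small, $\rho$ is tiny at the noise level. If it is accurate, $\rho$ is constant for gross outliers. Hence $\rho(t)$ grows roughly like $t^2$ at some scale $\sigma$.

Now draw $m\approx d/\rho(\sigma)$ points from a model $y_0$ and single out one of them. Perturb $y_0$ to a model $y$ under which this point has residual about $\sigma\sqrt d$ while the others have residual about $\sigma$. About $d$ of the other points would change the state of the sample from $y$. We show that the $d$ degrees of freedom in the perturbation suffice to avoid all of them. The chosen point still changes that state with probability about $d\rho(\sigma)$.

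When this happens, exact merging implies that deleting the chosen point changes the sketch of the $m$ points. So about $m\cdot d\rho(\sigma)=d^2$ points are each indispensable.

## 5 Order-Independent Output in Linear Space

By Lemma 3, it is enough to store any superset of $T_q$. If the superset may depend on the history, it can be much smaller. The next rule adapts the leverage-capping reweighting of Cohen et al. [8]. Let $\psi_x=\phi_x/\sqrt{u_x}$ and $\Theta=20q\ln n$.

> **Algorithm 2: PRUNE$(S)$**
>
> 1. Set $c_x=1$ for $x\in S$. Throughout, let $G=\gamma I+\sum_{x\in S}c_x\psi_x\psi_x^\top$.
> 2. While some $x$ has $c_x\psi_x^\top G^{-1}\psi_x>1/\Theta$, halve $c_x$.
> 3. Return $\{x:c_x<1\}$.

Since $G\succeq\gamma I$, each $c_x$ is halved at most $1+\log_2(\Theta\kappa/u_x)$ times.

A *schedule* is a finite directed acyclic graph. Its sources hold single points of $\mathcal D$, possibly repeated, and every other node computes PRUNE$(S\cup S')$ from its two inputs. A node is *complete* if every point of $\mathcal D$ has a path to it.

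**Theorem 3.** *Fix $\mathcal D$. With probability at least $1-\delta$, the following holds for all schedules simultaneously. Every node holds $O(d\,\iota^3/\varepsilon^2)$ points, and DECODE returns one and the same $\varepsilon$-accurate dictionary at all complete nodes.*

On the kernel of Thm. 2 with $L=\lceil\ln d\rceil$ and constant $\varepsilon$, these states take $d\operatorname{polylog}d$ bits. Every union sketch needs $d^2/\operatorname{polylog}d$ bits.

## 6 Applications

**Kernel ridge regression.** By [5, Lem. 5], an $\varepsilon$-accurate dictionary gives a regularized Nyström approximation with
$$0\preceq K-\widetilde K\preceq\frac{\gamma}{1-\varepsilon}I .$$
The regression guarantees derived from this inequality [3, 5] therefore hold for the dictionaries of Thms. 1 and 3, with $K$ the kernel matrix of the distinct points.

**Networks.** Suppose that $m$ machines hold overlapping shards and merge their neighbors' states in each round. Apply Thm. 3 to each of the at most $m^2$ balls of the network, with failure probability $\delta/m^2$. Then, for every $r$, each machine holds after $r$ rounds an accurate dictionary of the data within distance $r$. The message size is $\widetilde O(d/\varepsilon^2)$ points, with no dependence on $r$. With Thm. 1, machines that have seen the same points also hold identical states.

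**Least squares.** The kernel in Thm. 2 is linear. An exactly mergeable row selection for ridge least squares in dimension $d$ thus needs nearly $d^2$ rows in the worst case, although $O(d)$ rows suffice offline at constant accuracy [4].

## 7 Discussion

| Method | Size at constant $\varepsilon$ | Overlapping shards | Schedule | Independent of the order |
|---|---|---|---|---|
| DISQUEAK [5] | $\widetilde O(d)$ | no | fixed tree | not guaranteed |
| Linear sketch [13] | nearly linear in the ambient dimension | no | any tree | state |
| Esfandiari et al. [10] | grows with the depth | yes | bounded depth | not guaranteed |
| PRUNE | $\widetilde O(d)$ | yes | any | output, w.h.p. |
| SELECT | $\widetilde O(d^2)$ | yes | any | state |
| Any union sketch | $\widetilde\Omega(d^2)$ | yes | any | state |

*Table 1: Merge guarantees for spectral approximation.*

Table 1 compares the available guarantees. Mergeable summaries in the sense of [1], resparsification [16] and recent online sparsifiers [11] control error and size but let the state depend on the history. Linear sketches merge exactly, but they add multiplicities. We know of no earlier union sketch for Definition 1 whose size is governed by the effective dimension, and of no earlier lower bound superlinear in $d$ on the number of points it stores.

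Several of our tools have precedents. Aizerman and Malishevski [2] described path-independent rules as unions of maximizers. Randomly rescaling rows to turn a sum into a maximum is used for subspace embeddings in [25, 26]. Lemma 5 below is a variant of the core and base-set counting of Cohen et al. [7]. Lemma 6 uses nearly orthogonal tuples as in Chakrabarti and Regev [6], and it is related to the equator sampling theorem of Klartag and Regev [14]. Adding constraints one at a time, as in Step 3 of App. D.3, follows the analysis of the perceptron [23].

**Future developments.** We do not know whether the additive bound of Thm. 1 can be reached in polynomial time, or what the exact exponent is when $n$ is a fixed power of $d$. Our lower bound also does not cover special families such as graph Laplacians, or the weaker task of choosing unweighted landmarks with a good span.

## References

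1. P. Agarwal, G. Cormode, Z. Huang, J. Phillips, Z. Wei, K. Yi. Mergeable summaries. PODS 2012.
2. M. Aizerman, A. Malishevski. General theory of best variants choice: some aspects. IEEE Trans. Automat. Control, 1981.
3. A. El Alaoui, M. Mahoney. Fast randomized kernel ridge regression with statistical guarantees. NIPS 2015.
4. J. Batson, D. Spielman, N. Srivastava. Twice-Ramanujan sparsifiers. SIAM J. Comput., 2012.
5. D. Calandriello, A. Lazaric, M. Valko. Distributed adaptive sampling for kernel matrix approximation. AISTATS 2017; arXiv:1803.10172.
6. A. Chakrabarti, O. Regev. An optimal lower bound on the communication complexity of gap-Hamming-distance. SIAM J. Comput., 2012.
7. E. Cohen, J. Nelson, T. Sarlós, M. Singhal, U. Stemmer. One attack to rule them all. SODA 2026; arXiv:2411.06370.
8. M. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng, A. Sidford. Uniform sampling for matrix approximation. ITCS 2015.
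9. N. Duffield, C. Lund, M. Thorup. Priority sampling for estimation of arbitrary subset sums. J. ACM, 2007.
10. H. Esfandiari, P. Kacham, V. Mirrokni, D. Woodruff, P. Zhong. Optimal communication for classic functions in the coordinator model and beyond. arXiv:2403.20307.
11. G. Goranci, R. Kyng, M. Probst Gutenberg, Y. Zhao, G. Zöcklein. An online sparsification algorithm from the book. arXiv:2607.23098.
12. T. S. Jayram, R. Kumar, D. Sivakumar. The one-way communication complexity of Hamming distance. Theory of Computing, 2008.
13. M. Kapralov, Y. T. Lee, C. Musco, C. Musco, A. Sidford. Single pass spectral sparsification in dynamic streams. FOCS 2014.
14. B. Klartag, O. Regev. Quantum one-way communication can be exponentially stronger than classical communication. STOC 2011.
15. T. Klein, E. Rio. Concentration around the mean for maxima of empirical processes. Ann. Probab., 2005.
16. R. Kyng, J. Pachocki, R. Peng, S. Sachdeva. A framework for analyzing resparsification algorithms. SODA 2017.
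17. M. Ledoux, M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.
18. C. Musco, C. Musco. Recursive sampling for the Nyström method. NIPS 2017.
19. S. Nath, P. Gibbons, S. Seshan, Z. Anderson. Synopsis diffusion for robust aggregation in sensor networks. SenSys 2004.
20. C. Plott. Path independence, rationality, and social choice. Econometrica, 1973.
21. A. Rudi, D. Calandriello, L. Carratino, L. Rosasco. On fast leverage score sampling and optimal learning. NeurIPS 2018.
22. M. Shapiro, N. Preguiça, C. Baquero, M. Zawirski. Conflict-free replicated data types. SSS 2011.
23. M. Talagrand. *Mean Field Models for Spin Glasses*, Vol. II. Springer, 2011.
24. J. Tropp. An introduction to matrix concentration inequalities. Found. Trends Mach. Learn., 2015.
25. D. Woodruff, T. Yasuda. High-dimensional geometric streaming in polynomial space. FOCS 2022.
26. D. Woodruff, Q. Zhang. Subspace embeddings and $\ell_p$-regression using exponential random variables. COLT 2013.

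## A Preliminaries

**Concentration.** Besides Hoeffding's inequality and symmetrization, we use the following results.

*Chernoff.* Let $Y$ be a sum of independent $[0,1]$ variables. If $\mathbb EY\le\mu$, then $\mathbb P(Y\ge2\mu)\le e^{-\mu/3}$. If $\mathbb EY\ge\mu$, then $\mathbb P(Y\le\mu/2)\le e^{-\mu/8}$.

*Matrix Bernstein* [24]. For independent centered symmetric $n\times n$ matrices with $\|X_i\|\le R$ and $\|\sum\mathbb EX_i^2\|\le v$,
$$\mathbb P\Big(\big\|\textstyle\sum X_i\big\|\ge t\Big)\le2n\exp\Big(-\frac{t^2/2}{v+Rt/3}\Big).$$

*Contraction* [17]. For independent uniform signs $\xi_i$ and a 1-Lipschitz $\chi$ with $\chi(0)=0$, we have $\mathbb E\sup_f\sum\xi_i\chi(a_i(f))\le\mathbb E\sup_f\sum\xi_ia_i(f)$.

*Klein–Rio* [15]. Let $Z=\sup_f\sum_iY_i(f)$ over a countable index set, where the $Y_i$ are independent centered processes with values in $[-1,1]$. If $\sup_f\sum_i\operatorname{Var}Y_i(f)\le v$, then
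$$\mathbb P(Z\ge\mathbb EZ+t)\le\exp\Big(-\frac{t^2}{2v+4\mathbb EZ+3t}\Big).$$

**Witness directions.** For $x\in\mathcal D$, the deterministic vector $f_x=\sqrt{q/\tau_x}\,\Sigma^{-1}\phi_x$ satisfies
$$\gamma\|f_x\|^2+\sum_{y\in\mathcal D}\langle f_x,\phi_y\rangle^2=q,\qquad\langle f_x,\phi_x\rangle^2=q\tau_x .\tag{1}$$
We also use $ne^{-\iota}\le\delta/20$ and $q\ge10^6\iota$.

## B The Selected Set (Proof of Lemmas 1 and 2)

**Proof of Lemma 1.** Eligibility and the ranking of tickets do not depend on the dataset. A ticket that wins in $A\cup B$ therefore also wins in any subset containing its owner. Hence $F(A\cup B)\subseteq F(A)\cup F(B)\subseteq A\cup B$. Deleting points that own no winning ticket changes no set of winners, so $F(F(A)\cup F(B))=F(A\cup B)$. ∎

**Lemma 4.** *Retain each ticket of $\mathcal D$ independently with probability $\beta$. Suppose that $\mu=\beta Q\ge2^{14}d\ln(128d)$. With probability at least $1-e^{-\mu/768}$, every $f$ with $f^\top\Sigma f=Q$ and $\gamma\|f\|^2\le Q/2$ gives value greater than $1$ to at least $\mu/32$ retained tickets.*

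*Proof.* Let $\chi(t)=\min\{1,(|t|-1)_+\}$. On $\mathcal E=\{f:f^\top\Sigma f\le Q\}$, define
$$U(f)=\sum_{\text{retained }(x,j)}\chi\big(\langle f,\phi_x\rangle/\sqrt{\Gamma_{x,j}}\big).$$
Only tickets with $j<Q$ contribute, and $U(f)$ is at most the number of retained tickets of value greater than $1$. Since $\mathbf 1\{|t|\ge2\}\le\chi(t)\le\mathbf 1\{|t|>1\}$,
$$\tfrac14\beta f^\top Mf\le\mathbb EU(f)\le\mu .$$
In particular, $\mathbb EU(f)\ge\mu/8$ for the vectors in the statement.

Let $Z=\sup_{\mathcal E}(\mathbb EU-U)$. By continuity, the supremum can be taken over a countable set. We symmetrize and split the tickets by their largest value on $\mathcal E$, which is $a=Q\tau_x/\Gamma_{x,j}$.

- Tickets with $a\le1$ contribute nothing.
- Tickets with $a>128d$ contribute at most their number, whose mean is at most $\mu/128$.
- For the others, contraction and Cauchy–Schwarz bound the Rademacher average by $(\sum a)^{1/2}$. Moreover,
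$$\mathbb E\sum a=\beta\sum_x\int_{Q\tau_x/(128d)}^{Q\tau_x}\frac{Q\tau_x}{\theta}\,d\theta\le\mu d\ln(128d).$$

Thus $\mathbb EZ\le\mu/64+2\sqrt{\mu d\ln(128d)}\le\mu/32$. The Klein–Rio inequality with $v=\mu$ and $t=\mu/16$ gives $Z\le3\mu/32$ with the stated probability. Then $U(f)\ge\mu/8-3\mu/32=\mu/32$. ∎

**Proof of Lemma 2.**

**Part 1: $T_q$ is selected.** The number of tickets of value at least $1$ in direction $f_x$ is $\sum_yN_y(\langle f_x,\phi_y\rangle^2)$. By (1), its mean is at most $q$. Except with probability $ne^{-q/3}$, it is less than $k$ for every $x$.

If $x\in T_q$, then ticket $(x,0)$ has value $q\tau_x/u_x\ge1\ge\gamma\|f_x\|^2/k$. It is therefore eligible and wins in SELECT. In each hashing of FAST-SELECT, with probability at least $1/2$ no other ticket of value at least $1$ shares its bucket, and then it wins. The additional failure probability is at most $n2^{-J}$.

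**Part 2: only points of $T_Q$ are selected.** For SELECT, apply Lemma 4 with $\beta=1$ and $Q=2^{14}d\ln(128d)+32k$. Rescaling $f$ does not change the winners, so assume $f^\top\Sigma f=Q$.

If $\gamma\|f\|^2>k$, every eligible ticket has value greater than $1$. Otherwise Lemma 4 gives at least $k$ tickets of value greater than $1$, all of them eligible. In both cases every winner $(x,j)$ has value greater than $1$, so
$$u_x\le\Gamma_{x,j}<\langle f,\phi_x\rangle^2\le Q\tau_x .$$

For FAST-SELECT, use the same argument in each of the $2kJ$ buckets, with
$$\beta=\frac1{2k},\qquad \mu=2^{14}d\ln(128d)+768\big(\iota+\ln(2kJ)\big),\qquad Q=2k\mu .$$
Here $\ln(2kJ)=O(\iota)$. For either rule, the total failure probability is at most $3ne^{-\iota}\le\delta/5$. ∎

## C Recovering the Weights (Proof of Lemma 3)

Let $\Sigma_h=M+\gamma_hI$. For a fixed $h<h_0$, put $a_x=q_0\phi_x^\top\Sigma_h^{-1}\phi_x$ and
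$$w_x^-=W_x(e^{2\eta}a_x,\,e^{8-2\eta}a_x),\qquad w_x^+=W_x(e^{-2\eta}a_x,\,e^{8+2\eta}a_x).$$
The limits of integration are deterministic, and $\mathbb Ew_x^\pm=1\pm\eta/2$.

**Step 1 (concentration).** The matrix $\sum_xw_x^\pm\Sigma_h^{-1/2}\phi_x\phi_x^\top\Sigma_h^{-1/2}$ acts on a space of dimension at most $n$. It is a finite sum of independent PSD terms, one per ticket. A ticket adds at most $e^{2\eta}/(8a_x)$ to $w_x^\pm$, so each term has norm at most $1/q_0$. The mean of the sum has norm at most $2$, so the variance is at most $2/q_0$.

By matrix Bernstein, the sum is within $\eta/4$ of its mean except with probability $2ne^{-q_0\eta^2/66}=2ne^{-\iota}$. There are $2h_0$ such sums. Hence, with probability at least $1-\delta/5$, for all $h<h_0$,
$$\gamma_hI+\sum_xw_x^-\phi_x\phi_x^\top\succeq\big(1-\tfrac{3\eta}4\big)\Sigma_h,\qquad\gamma_hI+\sum_xw_x^+\phi_x\phi_x^\top\preceq\big(1+\tfrac{3\eta}4\big)\Sigma_h.\tag{2}$$

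**Step 2 (induction).** Assume (2) and run DECODE on all of $\mathcal D$. We claim that $e^{-\eta}\Sigma_h\preceq\widehat\Sigma_h\preceq e^\eta\Sigma_h$ for every $h$. This holds at $h_0$ because $M\preceq n\kappa\gamma I\preceq\eta\gamma_{h_0}I$.

Suppose it holds at $h+1$. Since $\Sigma_h\preceq\Sigma_{h+1}\preceq e^\eta\Sigma_h$, we get $e^{-2\eta}a_x\le p_x\le e^{2\eta}a_x$, and thus $w_x^-\le w_x\le w_x^+$. Now (2) gives the claim at $h$, because $1-3\eta/4\ge e^{-\eta}$ for $\eta\le1/2$. At $h=0$, (2) also gives $\varepsilon$-accuracy.

**Step 3 (independence of $S$).** At every step of this run, $w_x>0$ implies $u_x\le e^{8+2\eta}a_x\le q\tau_x$. Points outside $T_q$ therefore always have weight zero, and deleting any of them leaves the run unchanged. ∎

## D Proof of Thm. 2

Notation introduced in this appendix is local to it. Put $\ell=L\ln d$, so that $e^\ell=d^L$ and $20\ln d\le\ell\le d^{1/10}$. All estimates are for sufficiently large $d$.

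### D.1 Points that change the state

Suppose that the domain is partitioned into blocks. We identify a collection of blocks with its union.

**Lemma 5.** *Let $F$ be a union sketch of size at most $s$, and let $B$ be a fixed union of blocks. Let $w_1,\dots,w_m$ be i.i.d. random blocks, independent of the seed. Then*
$$\mathbb P\big(F(B\cup w_1\cup\dots\cup w_m)\ne F(B\cup w_1\cup\dots\cup w_{m-1})\big)\le s/m .$$

*Proof.* For a union of blocks $A$, call a block $w\subseteq A$ *essential* if $F(A\setminus w)\ne F(A)$. We first show that a fixed $A$ has at most $s$ essential blocks in expectation.

A selection rule satisfies $F(F(A))=F(A)$. If $F(A)\subseteq S\subseteq A$, then $F(S)=F(S\cup F(A))=F(S)\vee F(A)=F(A)$. So every essential block meets $F(A)$.

For a general sketch, fix the seed and let $A'$ contain each block of $A$ independently with probability $1/2$. An essential block $w$ lies in $A'$ exactly when $F(A')\vee F(A\setminus w)=F(A)$. The entropy of $F(A')$, and hence its expected length, is therefore at least the number of essential blocks. Averaging over the seed gives the bound.

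Finally, the indices $i$ for which deleting $w_i$ from the list changes the state correspond to distinct essential blocks. The lemma follows by exchangeability. ∎

### D.2 The hard kernel

Let $\nu$ be the uniform measure on $\mathcal V=\{\pm d^{-1/2}\}^d$, and let $\nu_X$ be $\nu$ conditioned on $X$. Put $\Delta=d/(16\ell)$, $c_0=e^{-16}/\sqrt{2\pi}$ and $c_1=c_0/8$. Call $z\in\mathbb R^d$ *regular for $X$* if
$$\nu_X\{v:\langle v,z\rangle\in I\}\ge c_1|I|\quad\text{for all intervals }I\subseteq[-1,1]\text{ with }|I|\ge4/\sqrt d .$$

**Lemma 6.** *There is a set $\mathcal Z\subset\mathbb R^d$ of $e^{7\ell}$ vectors with the following properties.*

*(a) For distinct $z,z'\in\mathcal Z$, we have $d/2\le\|z\|^2\le2d$ and $|\langle z,z'\rangle|\le8\sqrt{d\ell}$.*

*(b) The set $V=\{v\in\mathcal V:|\langle v,z\rangle|\le6\sqrt\ell\text{ for all }z\in\mathcal Z\}$ has $\nu(V)\ge1/2$.*

*(c) For every $X\subseteq\mathcal V$ with $\nu(X)\ge e^{-\Delta}$, all but an $e^{-2\ell}$ fraction of $\mathcal Z$ is regular for $X$.*

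*Proof.* Draw the vectors independently from $N(0,I_d)$. Property (a) fails with probability at most $2e^{7\ell-d/16}+2e^{14\ell-16\ell}=o(1)$. Given (a), Hoeffding's inequality gives $\nu(V^c)\le2e^{7\ell-9\ell}$, which proves (b).

For (c), let $r=\lfloor d/(4\ell)\rfloor$. Call $(v_1,\dots,v_r)\in\mathcal V^r$ *spread* if the projection of each $v_i$ on the span of its predecessors has squared norm at most $1/\ell$. Partition $[-1,1]$ into $\lceil2\sqrt d\rceil$ cells of equal length $\beta$. Say that $z$ *fails* a tuple if some cell contains fewer than $c_0\beta r/2$ of the numbers $\langle v_i,z\rangle$.

*Few vectors fail a spread tuple.* Fix a spread tuple and let $z$ be Gaussian. Given the previous inner products, $\langle v_i,z\rangle$ is Gaussian with variance in $[1/2,1]$ and some mean $a_i$. This mean is itself a centered Gaussian of variance at most $1/\ell$. If $|a_i|\le3$, the conditional density is at least $c_0$ on $[-1,1]$.

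For each cell, the number of indices $i$ that either hit the cell or have $|a_i|>3$ therefore dominates $\mathrm{Bin}(r,c_0\beta)$. Since $\beta r\ge\sqrt d/(16\ell)$,
$$\mathbb P(z\text{ fails})\le3\sqrt d\,\big(e^{-c_0\beta r/8}+2re^{-9\ell/2}\big)\le e^{-4\ell}.$$
By Hoeffding's inequality, more than a $2e^{-3\ell}$ fraction of $\mathcal Z$ fails the tuple with probability at most $\exp(-2e^\ell)$. There are at most $2^{d^2}$ tuples. So we can fix $\mathcal Z$ satisfying (a) such that every spread tuple is failed by at most a $2e^{-3\ell}$ fraction of $\mathcal Z$.

*Random tuples from $X$ are spread.* Let $P$ be an orthogonal projection of rank at most $r$, and let $g\sim N(0,I_d)$. Then
$$\mathbb E_\nu e^{d\|Pv\|^2/4}=\mathbb E_g\mathbb E_\nu e^{\sqrt{d/2}\,\langle Pg,v\rangle}\le\mathbb E_ge^{\|Pg\|^2/4}\le2^{r/2}.$$
Hence $\nu(\|Pv\|^2>1/\ell)\le2^{r/2}e^{-d/(4\ell)}\le e^{-2\Delta}$. An i.i.d. tuple from $\nu_X$ is therefore spread with probability at least $1-re^{-\Delta}\ge3/4$.

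*Conclusion.* An interval of length at least $4/\sqrt d$ contains cells covering half its length. So if $z$ is not regular for $X$, some cell has mass less than $c_0\beta/4$ under the law of $\langle v,z\rangle$, $v\sim\nu_X$. By Markov's inequality, $z$ fails the random tuple with probability at least $1/2$. With probability at least $1/4$, the tuple is spread and $z$ fails it. Averaging over $z\in\mathcal Z$ bounds the irregular fraction by $8e^{-3\ell}\le e^{-2\ell}$. ∎

**The domain.** For each $z\in\mathcal Z$ and each integer $|b|\le d^L$, create a block of $2d^{4L}$ distinct points, all with feature vector
$$\sqrt{\gamma/2}\;d^{-L}\,(z,b)\in\mathbb R^{d+1}.$$
There are at most $d^{13L}$ points, and $\mathcal K(x,x)\le\gamma$. For a union of blocks $A$ and $f=(-y,1)$, we have $f^\top\Sigma f=\gamma d^{2L}E_y(A)$, where
$$E_y(A)=\sum_{\text{blocks }(z,b)\text{ of }A}(b-\langle y,z\rangle)^2+d^{-2L}\|f\|^2 .$$

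A *record* is a pair $(z,b)$ with $z\in\mathcal Z$ and real $|b|<d^L$. It stands for the block $(z,\lfloor b\rfloor)$. Let $\mu_{y,R}$ be the law of the record $(z,\langle y,z\rangle+t)$, where $z$ is uniform on $\mathcal Z$ and $t$ is independent and uniform on $[-R,R]$.

**Scales.** Define
$$\Lambda=\frac{\sqrt d}{500\ell},\qquad R_j=\Lambda^j\ \ (0\le j\le L),\qquad H=\Lambda^2d^{-6/L},\qquad N=\lfloor\Lambda^{2L}d^{-3}\rfloor .$$
Then $d^{0.4}\le H\le\Lambda^2\le d$. Let $\mathcal Q=[-dR_L,dR_L]^d$ and $\mathcal Q^+=(1+1/d)\mathcal Q$. For $y\in\mathcal Q^+$ and $R\le R_L$, all records drawn from $\mu_{y,R}$ have $|b|<d^L$, and the last term of $E_y$ is at most $1$.

### D.3 The lower bound

Let $F$ be a $d$-coarse union sketch of size $s$. We may assume $s\le d^2$.

**Step 1 (a scale of nearly quadratic growth).** For $y\in\mathcal Q$, let $B_y$ consist of $N$ records from $\mu_{y,R_0}$ and $N$ records from $\mu_{y,R_1}$. Use the same underlying draws of $(z,t)$ for all $y$, and let $\omega$ denote these draws together with the seed. Define
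$$G_y=\{\text{records }w:F(B_y\cup w)\ne F(B_y)\},\qquad\rho_j(y)=\mu_{y,R_j}(G_y).$$
Applying Lemma 5 to either half of $B_y$, conditionally on the other half, gives
$$\mathbb E\rho_0(y),\ \mathbb E\rho_1(y)\le\frac s{N+1}\le\frac{H^{-L}}d .$$

Next, $E_y(B_y)\le2N(\Lambda+1)^2+1\le9N\Lambda^2$. A record $w\sim\mu_{y,R_L}$ has $|t|\ge R_L/10$ with probability $0.9$. In that case, allowing for rounding,
$$E_y(B_y\cup w)\ge\Lambda^{2L}/400>d^2\cdot9N\Lambda^2 .$$
If the estimates for both datasets are correct, their states must then differ. Hence $\mathbb E\rho_L(y)\ge0.9-1/2=0.4$.

Now take $y$ uniform on $\mathcal Q$. We have $\mathbb P(\rho_L\ge0.2)\ge0.2$, while $\mathbb P(\rho_0+\rho_1\ge0.2H^{-L})\le10/d$. So with probability at least $0.1$, the maximum of $\rho_i(y)H^{-i}$ over $0\le i\le L$ is at least $0.2H^{-L}$ and is attained at some $i=j+1\ge2$. Rounding $\rho_{j+1}(y)$ down to a power of two, $\rho$, we get
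$$\rho_{j+1}(y)\ge\rho,\qquad\rho_j(y)\le\frac{2\rho}H,\qquad\rho_{j-1}(y)\le\frac{2\rho}{H^2},\tag{3}$$
with $\rho\ge0.1H^{2-L}\ge e^{-\ell}$.

There are at most $\ell^2$ possible pairs $(j,\rho)$. We can therefore fix a deterministic pair such that the set $Y=Y(\omega)$ of $y\in\mathcal Q$ satisfying (3) has
$$\mathbb P(y\in Y)\ge\frac1{10\ell^2}.\tag{4}$$

**Step 2 (planting one record).** Put
$$\sigma=\frac{R_j}{7\sqrt\ell},\qquad m=1+\Big\lfloor\frac{c_1H^2}{\rho\ell}\Big\rfloor ,$$
and note that $m-1\le e^\ell$. Independently of $\omega$, draw $y_0$ uniformly from $\mathcal Q^+$, and then draw $w_1,\dots,w_{m-1},w_*$ i.i.d. from $\mu_{y_0,\sigma/2}$. Write $w_*=(z_*,\langle y_0,z_*\rangle+\xi_*)$.

For the analysis, draw $\lambda$ independently and uniformly from $[-2R_{j+1},2R_{j+1}]$. Define
$$y(v)=y_0+\lambda\frac{z_*}{\|z_*\|^2}+\sigma v,\qquad X_0=\{v\in V:\ y(v)\in Y,\ w_*\in G_{y(v)}\}.$$

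We bound $\mathbb E\nu(X_0)$ from below. Let $v\sim\nu$. The shift $y(v)-y_0$ is independent of $y_0$ and has norm at most $R_L$. So, given $(\omega,z_*,\xi_*,\lambda,v)$, the vector $y=y(v)$ is uniform on a translate of $\mathcal Q^+$ that contains $\mathcal Q$. On $\mathcal Q$, its density is at least $1/e$ times the uniform density.

Moreover, $w_*=(z_*,\langle y,z_*\rangle+t_*)$, where $t_*=\xi_*-\sigma\langle v,z_*\rangle-\lambda$ does not involve $y_0$. For $v\in V$, we have $|\xi_*-\sigma\langle v,z_*\rangle|\le R_j$. Given $(z_*,\xi_*,v)$, the variable $t_*$ thus has density $1/(4R_{j+1})$ on $[-R_{j+1},R_{j+1}]$. For fixed $\omega$, $y\in Y$ and $v\in V$, the record $(z_*,\langle y,z_*\rangle+t_*)$ therefore lies in $G_y$ with probability at least $\rho_{j+1}(y)/2\ge\rho/2$.

With (4) and $\nu(V)\ge1/2$, this gives
$$\mathbb E\nu(X_0)\ge p:=\frac{\rho}{40e\ell^2}.$$
Since $p/2\ge e^{-2\ell}\ge e^{-\Delta/2}$, it follows that
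$$\mathbb P\big(\nu(X_0)\ge e^{-\Delta/2}\big)\ge p/2 .\tag{5}$$

**Step 3 (avoiding the other records).** Condition on $(\omega,y_0,w_*,\lambda)$ with $\nu(X_0)\ge e^{-\Delta/2}$. The other records are still i.i.d. Let
$$X_i=\{v\in X_{i-1}:w_i\notin G_{y(v)}\}.$$
We show that $X_{m-1}\ne\emptyset$ with probability at least $1/2$.

Consider one step, with current set $X\subseteq X_0$ of measure at least $e^{-\Delta}$ and fresh record $w=(z,\langle y_0,z\rangle+\xi)$. Its residual with respect to $y(v)$ is
$$t_v=\sigma\big(o-\langle v,z\rangle\big),\qquad o=\frac1\sigma\Big(\xi-\lambda\frac{\langle z_*,z\rangle}{\|z_*\|^2}\Big).$$
If $z\ne z_*$, Lemma 6(a) gives
$$\frac{|\lambda\langle z_*,z\rangle|}{\|z_*\|^2}\le32\Lambda R_j\sqrt{\ell/d}=\frac{224}{500}\,\sigma .$$
In that case $|o|\le1$, and $|t_v|\le\sigma(1+6\sqrt\ell)\le R_j$ for all $v\in X$.

For fixed $v$ and $z$, the residual $t_v$ has density at most $1/\sigma$. Comparing with $\mu_{y(v),R_a}$, we obtain
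$$\mathbb P_w\big(w\in G_{y(v)},\ |t_v|\le R_a\big)\le\frac{2R_a}\sigma\,\rho_a(y(v)),\qquad a\in\{j-1,j\}.\tag{6}$$

Let $\zeta=R_{j-1}/\sigma=7\sqrt\ell/\Lambda$, which lies in $[4/\sqrt d,1]$. Call the step *good* if $z\ne z_*$, $z$ is regular for $X$, and
$$\nu_X\{v:w\in G_{y(v)},\ |t_v|\le R_{j-1}\}\le c_1\zeta/2 .$$
By (3) and (6), the left side has mean at most $4\zeta\rho/H^2$. Lemma 6(c) and Markov's inequality give
$$\mathbb P(\text{the step is not good})\le e^{-7\ell}+e^{-2\ell}+\frac{8\rho}{c_1H^2}.\tag{7}$$

In a good step, the interval $[o-\zeta,o+\zeta]\cap[-1,1]$ has length at least $\zeta$. By regularity, at least a $c_1\zeta$ fraction of $X$ has $|t_v|\le R_{j-1}$. So a fraction at least $c_1\zeta/2\ge1/d$ of $X$ survives. If $\alpha$ is the fraction removed, convexity gives $-\ln(1-\alpha)\le2\alpha\ln d$. Using (3) and (6) with $a=j$,
$$\mathbb E\big[-\ln(1-\alpha)\,;\ \text{the step is good}\big]\le2\ln d\cdot14\sqrt\ell\cdot\frac{2\rho}H .\tag{8}$$

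Run the $m-1$ steps, stopping early if a step is not good or the measure falls below $e^{-\Delta}$. By (7), a step that is not good occurs with probability at most $2e^{-\ell}+8/\ell\le1/4$. By (8), the expected total decrease of $\ln\nu(X_i)$ over the good steps is at most
$$\frac{56c_1H\ln d}{\sqrt\ell}\le56\Lambda^2\sqrt\ell\le\frac\Delta8 .$$
This decrease exceeds $\Delta/2$ with probability at most $1/4$. Outside these two events the process never stops early, and $\nu(X_{m-1})\ge e^{-\Delta}>0$.

**Step 4 (conclusion).** By (5) and Step 3, with probability at least $p/4$ there is some $v\in X_{m-1}$. Put $y=y(v)$ and $A=w_1\cup\dots\cup w_{m-1}$. No $w_i$ lies in $G_y$, so merging them one at a time gives $F(B_y\cup A)=F(B_y)$. If $F(A\cup w_*)$ were equal to $F(A)$, we would have
$$F(B_y\cup w_*)=F(B_y\cup A)\vee F(w_*)=F(B_y)\vee F(A\cup w_*)=F(B_y)\vee F(A)=F(B_y).$$
This contradicts $w_*\in G_y$. Hence $\mathbb P\big(F(A\cup w_*)\ne F(A)\big)\ge p/4$.

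Given $y_0$, the $m$ records are i.i.d. and independent of the seed. Lemma 5 therefore bounds the same probability by $s/m$, and
$$s\ge\frac{mp}4\ge\frac{c_1H^2}{160e\,\ell^3}=c\,\frac{d^{\,2-12/L}}{\ell^7}.\qquad∎$$

### D.4 The term $d/\varepsilon^2$

We apply the indexing reduction of [12] in $d$ orthogonal directions. For $\varepsilon\ge1/24$, Thm. 2 already covers this term, so assume $\varepsilon<1/24$. Let $t$ be the largest odd integer below $(24\varepsilon)^{-2}$, and let $T=128t$. The domain is $\{1,\dots,d\}\times\{1,\dots,T\}\times\{\pm1\}$, and point $(a,i,\pm1)$ has feature $\sqrt\gamma\,e_a$.

Alice holds uniform vectors $\beta_1,\dots,\beta_d\in\{\pm1\}^t$. The vectors $r_1,\dots,r_T\in\{\pm1\}^t$ are uniform and public. She sends the state of $\{(a,i,\operatorname{sign}\langle\beta_a,r_i\rangle)\}_{a,i}$. To learn $\beta_{a,b}$, Bob merges it with the state of $\{(a,i,r_{i,b})\}_i$.

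The union has $T+\mathrm{Bin}(T,\frac12-\beta_{a,b}\vartheta)$ points in direction $e_a$, where
$$\vartheta=2^{-t}\binom{t-1}{(t-1)/2}\ge\frac1{4\sqrt t}.$$
The binomial deviates from its mean by $T/(8\sqrt t)$ or more with probability at most $2e^{-4}$. An $\varepsilon$-accurate estimate of the count errs by at most $3\varepsilon T<T/(8\sqrt t)$. Bob thus recovers any chosen bit with probability greater than $0.7$. By Fano's inequality, the state has expected length $\Omega(dt)=\Omega(d/\varepsilon^2)$ bits. A stored point takes $O(\log(d/\varepsilon))$ bits, which gives the bound for selection rules up to that factor. ∎

## E Proof of Thm. 3

For $u$ uniform on $(0,1]$ and $0<a\le1$,
$$\mathbb E\min\{1,a/u\}=a\big(1+\ln(1/a)\big)\le a\ln n+1/n .$$
The final bound also holds for $a=0$ and for $a>1$. By (1) and the Chernoff bound, with probability at least $1-\delta/10$,
$$\sum_{y\in\mathcal D}\min\{1,\langle f_x,\psi_y\rangle^2\}\le\frac\Theta5\quad\text{for all }x\in\mathcal D,\qquad\sum_{y\in\mathcal D}\min\{1,\tau_y/u_y\}\le6d\iota .\tag{9}$$
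Assume (9) and the event of Lemma 3. The rest of the proof is deterministic and applies to every $S\subseteq\mathcal D$. Let $c$ and $G$ be the final values in PRUNE$(S)$.

**Step 1 (no point of $T_q$ is lost).** Let $x\in S\cap T_q$ and $f=f_x$. The stopping condition and Cauchy–Schwarz give $c_y\langle f,\psi_y\rangle^2\le f^\top Gf/\Theta$ for all $y\in S$. By (9), at most $\Theta/5$ points have $\langle f,\psi_y\rangle^2\ge1$, and the other points contribute at most $\Theta/5$ in total. Therefore
$$f^\top Gf\le q+\Theta/5+f^\top Gf/5 ,$$
which implies $f^\top Gf<\Theta$. Since $\langle f,\psi_x\rangle^2=q\tau_x/u_x\ge1$, we get $\psi_x^\top G^{-1}\psi_x>1/\Theta$. The stopping condition then forces $c_x<1$, so $x$ is kept.

**Step 2 (size).** Just after $c_y$ is halved, $c_y\psi_y^\top G^{-1}\psi_y>1/(2\Theta)$. This remains true as other weights decrease. The number of points kept is thus at most $2\Theta\operatorname{Tr}\big((G-\gamma I)G^{-1}\big)$.

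This trace is increasing in $G$. Also $G\preceq A+\Sigma$, where $A=\sum_{y\in\mathcal D}\psi_y\psi_y^\top$. By (9), the trace is at most
$$\operatorname{Tr}\big((A+M)(A+\Sigma)^{-1}\big)\le d+\sum_{y\in\mathcal D}\min\{1,\tau_y/u_y\}\le7d\iota .$$
Every node therefore holds at most $14\Theta d\iota=O(d\,\iota^3/\varepsilon^2)$ points.

**Step 3 (output).** By Step 1, each point of $T_q$ survives along every path of every schedule. A complete node thus holds a set between $T_q$ and $\mathcal D$. By Lemma 3, all such sets decode to the same $\varepsilon$-accurate dictionary. ∎
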